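# The Square Law: How Much Recall Can Be Learned from Sparse Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrievers are scored by recall, but they must often be trained from judgments on a few nodes per query, which do not reveal how many answers the query has. We determine the worst-case cost of this mismatch. Suppose a graph has $n$ nodes, a retriever returns $B$ of them, and the best policy in a given class has recall $\rho<1$. A learner adaptively judges $J$ nodes on each of $T$ queries. Once $T$ exceeds a polynomial threshold, the best possible guarantee is governed by $D\approx J\min\{J,\log T\}$. It tends to $0$ when $D\ll B$, to exactly $\rho^2$ when $B\ll D\ll n$, and to $\rho$ when $D\gg n$. The lower bounds hold for every learning algorithm. Without a per-query limit, beating $\rho^2$ takes nearly as many judgments as exhaustive labeling. Rewarding the number of answers found can give almost no recall, whereas dividing advantages by the group's mean reward approaches the optimal guarantee. We also find the exact guarantee when feedback is confined to a candidate graph.

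## 1 Introduction

A first-stage retriever passes a short list of knowledge graph (KG) nodes to a more expensive reasoning system. Its usual score is recall, the fraction of a query's answers that appear on the list. Suppose we ask which drugs act on a pathway, and a judge confirms one of twenty proposals. Recall is 100% if there is one such drug and 2% if there are fifty. The twenty judgments do not say which.

Shirzad et al. (2026) make training from such feedback a design goal of their retriever, SeedER. They show that policy gradients for additive utilities need labels only on proposed nodes. They also point out that recall needs one more quantity, the total number of answers. When it is unavailable, they divide the number of answers found by the output budget instead. On three benchmarks, this lowers recall by at most 0.58 percentage points.

This leaves open how much recall can be learned from sparse feedback by any method. A learner need not recover the answer count of any single query. It can choose its judgments adaptively and pool evidence over many queries.

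We answer this question with matching upper and lower bounds. Let $\rho\in(0,1)$ be the recall of the best available policy, and let $J$ be the number of nodes judged per query.

| Optimal guarantee | With unlimited queries | With $T$ queries, $\log T\le J$ |
|---|---|---|
| $0$ | $J\ll\sqrt B$ | $J\ll B/\log T$ |
| $\rho^2$ | $\sqrt B\ll J\ll\sqrt n$ | $B/\log T\ll J\ll n/\log T$ |
| $\rho$ | $J\gg\sqrt n$ | $J\gg n/\log T$ |

Theorem B.1 is the formal statement. We call the middle row the *square law*. It covers every budget from less than one proposed list to a number of nodes that grows with the graph. Throughout this range, further judgments leave the limiting guarantee unchanged.

Three further results connect the law to training practice. First, the law persists when the learner may divide a total budget freely among queries. Second, a one-line change to the policy update approaches it. Third, if a candidate graph misses a fraction $\delta$ of the answers, judging all candidates yields the optimal guarantee $\rho^2/(\rho+\delta)$.

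## 2 Background and Problem Setting

Let $V$ be a set of $n$ nodes. A query is a pair $(x,A)$ drawn from an unknown distribution. The input $x$ contains everything the retriever sees, including the query text and the graph. The answer set $A\subseteq V$ is nonempty, and may be random given $x$.

A *policy* $\pi$ maps $x$ to a set of $B$ nodes. Following Shirzad et al. (2026), its recall is

$$
\mathrm{Rec}(\pi)=\mathbb E\,\frac{|\pi(x)\cap A|}{|A|}=\mathbb E\sum_{v\in\pi(x)}w_v(x),
\qquad
w_v(x)=\mathbb E\left[\frac{\mathbf 1[v\in A]}{|A|}\,\middle|\,x\right].
$$

The *weights* $w_v(x)$ sum to one. We compete with a finite class $\Pi$ of policies and write $\mathrm{OPT}=\max_{\pi\in\Pi}\mathrm{Rec}(\pi)$. Policies in $\Pi$ choose from a known candidate set $C(x)$ of at most $N$ nodes. Taking $C(x)=V$ is allowed.

A *judgment* reveals whether one node answers one query. A *$(J,T)$-learner* sees the inputs of $T\ge2$ independent queries and makes at most $J$ judgments on each, counted over all training epochs. It may judge any node, adapt to earlier results, and return to earlier queries. It outputs any randomized policy, inside or outside $\Pi$. We write $\widehat R$ for the expected recall of its output, and set

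$$
d=\min\{J,\lceil\ln T\rceil\},\qquad D=Jd.
$$

## 3 Related Work

Precision and recall have different optimal rankings, even with complete labels (Menon et al., 2019). Importance weighting handles partial feedback when the utility of each judged item is observed (Swaminathan & Joachims, 2015; Shirzad et al., 2026). Recall does not meet this condition.

The closest impossibility result we know is due to Chaudhuri & Tewari (2017). They rule out sublinear regret for several normalized ranking metrics when only the top item is judged. Anthony & Salehzadeh Nobari (2026) bound the labels needed to certify that a candidate generator misses few items. We determine the best attainable recall, and the feedback budgets at which it changes.

Our learners build on proportional fairness (Nash, 1950; Kelly, 1997). The mean-normalized update in Section 5 is the one that Tajwar et al. (2026) use for binary rewards. Appendix A credits the other techniques we use.

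## 4 Failures of sparse feedback

Consider first the reward $|S\cap A|/B$ for a proposed set $S$. Let $B\ge3$ and $n\ge2B$, and fix a set $S^\star$ of $B$ nodes. With probability $1-2/B$, the only answer is a uniform node of $S^\star$. Otherwise, the answer set is $V\setminus S^\star$.

Each node outside $S^\star$ is more likely to be an answer than each node inside it. Every maximizer of the reward therefore has recall $2/(n-B)$, while $S^\star$ has recall $1-2/B$. For $B=20$ on a large graph, this is almost zero against 90%.

A better reward fixes this example. The following loss cannot be fixed.

> **Informal version of Theorems C.1 and C.4**
>
> If $D\ll B$, every learner can be forced to recall near $0$ while $\mathrm{OPT}$ is near $1$.
>
> If $B,D\ll n$, every learner can be forced to recall at most about $\rho^2$ while $\mathrm{OPT}$ is about $\rho$.
>
> With no per-query limit, beating $\rho^2$ by a constant can require $\Omega(n\log|\Pi|/\log N)$ judgments in total.

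To see where the square comes from, take $B/\rho$ candidates, each equally likely to answer a query. An unknown $B$ of them are usually the query's only answer. The others come with further answers, scattered through the graph. Choosing the right candidates gives recall about $\rho$. A learner that cannot detect the scattered answers chooses only a $\rho$ fraction of the right candidates.

The difficulty is to hide those answers from arbitrarily many training queries. We do so by occasionally giving the right candidates large answer sets too, in a way that matches the low moments of the answer count.

## 5 Learning the square of the optimal recall

The ratio of two policies' recalls on a query does not depend on $|A|$. Our learner therefore weights each query by roughly $1/\mu$, where $\mu$ is the number of answers that its current randomized policy finds on average. If no policy improves on it under these weights, its recall is at least about $\mathrm{OPT}^2$.

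The quantity $\mu$ is itself unobserved. We estimate its reciprocal with a Chebyshev polynomial of indicators that a block of judgments contains an answer. After averaging over queries, $J$ judgments resolve answer densities as small as about $1/D$. This matches both thresholds of Section 4.

> **Informal version of Theorems D.1 and D.4**
>
> Given polynomially many queries, a learner attains $\mathrm{OPT}^2-o(1)$ when $D\gg B$, and $\mathrm{OPT}-o(1)$ when $D\gg n$. It need not know $\mathrm{OPT}$.
>
> Alternatively, draw $M$ proposals with answer counts $a_1,\dots,a_M$ and mean $\bar a$, and use the advantages $(a_i-\bar a)/\bar a$. If no policy has positive expected advantage, recall is at least
> $$\mathrm{OPT}^2-\frac{\mathrm{OPT}(1-\mathrm{OPT})}{M-1}.$$

SeedER already centers its rewards within groups of $M=8$ proposals, so the change is a division by the group mean. On the example of Section 4, the resulting guarantee exceeds 79%.

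## 6 Learning inside a fixed candidate graph

SeedER proposes nodes only from a bounded candidate graph. Shirzad et al. (2026) split the recall deficit into missing candidates, the output budget, and selection error. We show that when feedback is confined to the candidates, missing candidates also force selection error.

> **Informal version of Theorem E.1**
>
> Suppose all candidates are judged, no other node is judged, and $\mathrm{OPT}\ge\rho$.
>
> If the candidates miss at most a fraction $\delta\le1-\rho$ of the answers on average, the optimal guarantee is $\rho^2/(\rho+\delta)$.
>
> If instead every query has at most $m$ answers, it is $\rho^2+\rho(1-\rho)/m$.

Both formulas interpolate between $\rho$ and $\rho^2$. The first shows that missing answers cost an additional $\rho\delta/(\rho+\delta)$, because they distort the apparent value of the remaining ones. The second shows that half of the square-law loss already occurs with two answers per query.

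## 7 Conclusion, Limitations, & Future Work

We characterized the recall that can be learned from sparse judgments. Across a wide range of budgets it is the square of the optimal recall, and a simple normalized reward approaches it.

These are worst-case results, and we report no experiments. The small losses measured by Shirzad et al. (2026) suggest that their benchmarks are far from the worst case. Our learners maintain weights over $\Pi$, and we have not optimized their constants or sample sizes. We do not prove that neural training reaches the condition of Theorem D.4. The exact guarantee in the windows $D\asymp B$ and $D\asymp n$ remains open.

# Appendix

## A Extended Related Work

**Incomplete judgments.** Buckley & Voorhees (2004) and Aslam et al. (2006) study how to evaluate retrievers from partial labels. Cohen et al. (2024) learn from one uniformly random answer per query. That feedback makes recall directly estimable, but presupposes a way to sample from the full answer set.

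**Fairness and voting.** Bertsimas et al. (2011) and Michorzewski et al. (2020) bound the welfare lost by proportionally fair allocations. Lemma D.3 is an elementary inequality of this kind, and we do not claim it as new. Halpern et al. (2023, 2024) study elections in which each voter reports on only a few candidates. The latter paper also proves impossibility through indistinguishable distributions.

**Polynomial methods.** Our square-root thresholds have the same origin as those in approximate inclusion–exclusion (Linial & Nisan, 1990). Lemma C.2 adapts the dual polynomial for OR (Špalek, 2008; Bun & Thaler, 2013). The factor $\log T$ parallels the estimation of unseen species (Orlitsky et al., 2016; Wu & Yang, 2019). For $q=2$, the mean weight in Lemma D.2 is the weight function of Tajwar et al. (2026).

## B The square law

**Theorem B.1.** *For every $\varepsilon\in(0,1)$ there is a constant $\Gamma$ such that the following hold whenever $n\ge\Gamma B$. Call $T$ sufficient if $T\ge\Gamma\,(NJ\ln(3|\Pi|))^3$.*

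1. *If $D\le B/\Gamma$, there is a class $\Pi$ such that, for every $(J,T)$-learner, some distribution has $\mathrm{OPT}\ge1-\varepsilon$ and $\widehat R\le\varepsilon$.*
2. *Let $B\le N\le n/2$ and $\rho=B/N$. If $D\le n/\Gamma$, there is a class of at most $N$ policies such that, for every $(J,T)$-learner, some distribution has $\mathrm{OPT}\ge\rho-\varepsilon$ and $\widehat R\le\rho^2+\varepsilon$.*
3. *For any class $\Pi$, if $D\ge\Gamma B$ and $T$ is sufficient, some $(J,T)$-learner has $\widehat R\ge\mathrm{OPT}^2-\varepsilon$ on every distribution.*
4. *For any class $\Pi$, if $D\ge\Gamma n$ and $T$ is sufficient, some $(J,T)$-learner has $\widehat R\ge\mathrm{OPT}-\varepsilon$ on every distribution.*

Consecutive values of $B/N$ differ by less than $1/B$, so part 2 covers the whole curve as $B$ grows.

*Proof.* Part 1 is Theorem C.1(a) with $h=\lceil2/\varepsilon\rceil$ and $c=\lceil4h/\varepsilon\rceil$. Part 2 is Theorem C.1(b) with $s=\lceil2/\varepsilon\rceil$ and $c=\lceil4/\varepsilon\rceil$.

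For parts 3 and 4, apply Theorem D.1 with

$$q=\min\{J,\lfloor(\ln T)/15\rfloor\},\qquad b=\lfloor J/q\rfloor.$$

Since $J^2\ge D\ge\Gamma$ and $T\ge\Gamma$, taking $\Gamma$ large makes $q$ arbitrarily large. Then $q\ge d/30$, $\kappa\ge q^2/4$ and $b\ge J/(2q)$, so $\kappa b\ge D/240$. Also $6^q\le T^{1/8}$ and $Nb\sqrt{\ln|\Pi|}\le T^{1/3}$, so $\eta\le\sqrt2\,T^{-1/24}$. For large $\Gamma$, each of the three error terms is at most $\varepsilon/3$. ∎

## C Hard problems for sparse feedback

Call a set of nodes a *pool* if, given the number of answers in it and all labels outside it, its answers form a uniformly random subset. We may assume that no judgment is repeated. The unjudged nodes of a pool are then always exchangeable.

We can therefore simulate a $(J,T)$-learner as follows. For each query and pool, draw in advance the labels of the pool's first $J$ nodes, called its *tape*. Answer the $i$th judgment in that pool with the $i$th bit, whichever node was requested. This preserves the law of the whole run, including adaptive choices across queries. We extend the learner arbitrarily to tapes that cannot occur.

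### C.1 Hardness with a per-query budget

**Theorem C.1.** *Let $c\ge2$ and $h,s\ge1$ be integers.*

*(a) If $n\ge hB$, there is a class of $h$ policies such that, for every $(J,T)$-learner, some distribution has*

$$\mathrm{OPT}\ge1-\frac{4h}c,\qquad\widehat R\le\frac1h+\frac{15cD}B.$$

*(b) If $B\le N\le n/2$ and $\rho=B/N$, there is a class of at most $N$ policies such that, for every $(J,T)$-learner, some distribution with $|A|\le1+scd^2$ has*

$$\mathrm{OPT}\ge\Big(1-\frac4c\Big)\rho,\qquad\widehat R\le\rho^2+\frac1s+\frac{2B+30scD}n.$$

*Proof.* We may assume that the upper bound on $\widehat R$ is below one, since otherwise a fixed singleton answer proves the claim. Both constructions use a single input $x$ and the distributions $\nu_0,\nu_1$ of Lemma C.2.

(a) The policies are $h$ disjoint blocks of $B$ nodes. For $j\in[h]$, define a distribution $\mathcal P_j$ as follows. Independently draw $K_j\sim\nu_1$ and $K_i\sim\nu_0$ for $i\ne j$. The answers in block $i$ are a uniformly random subset of size $K_i$. This is possible because $cd^2\le cD\le B$, and $A$ is nonempty because $\nu_1(0)=0$.

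With probability at least $1-4h/c$, the answer set is a single node of block $j$. This gives the bound on $\mathrm{OPT}$.

Each block is a pool. Consider the reference run in which every tape comes from $\nu_0$. By Lemma C.3 with $s=1$ and $L=B$, its output is within total variation $15cD/B$ of the output under $\mathcal P_j$.

By symmetry, every node in a block has weight $1/(hB)$ on average over $j$. All other nodes have weight zero. The reference output does not depend on $j$, so its recall averaged over $j$ is at most $1/h$. Some $j$ therefore satisfies the claim.

(b) Identify the candidate set $U$ with $\mathbb Z_N$, and let $W=V\setminus U$. The policies are the cyclic intervals $I_j\subseteq U$ of length $B$.

Under $\mathcal P_j$, draw $v$ uniformly from $U$. Draw $K\sim\nu_0$ if $v\in I_j$, and $K\sim\nu_1$ otherwise. Let $A$ consist of $v$ and a uniformly random $sK$-subset of $W$. Then $\mathrm{Rec}(I_j)\ge\rho\,\nu_0(0)\ge(1-4/c)\rho$.

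Reveal each query's $v$ to the learner. All remaining information lies in the tapes of the pool $W$. By Lemma C.3, drawing all these tapes from $\nu_0$ changes the output by at most $15scD/|W|\le30scD/n$ in total variation. The resulting output does not depend on $j$.

Under $\mathcal P_j$, nodes of $I_j$ have weight at most $1/N$. Other nodes of $U$ have weight at most $1/(sN)$, because $\nu_1(0)=0$. Nodes of $W$ have weight at most $2/n$, by symmetry. Each node of $U$ lies in $I_j$ for a $\rho$ fraction of the indices $j$. Thus every $B$-set has average recall at most

$$B\Big(\frac\rho N+\frac1{sN}+\frac2n\Big)\le\rho^2+\frac1s+\frac{2B}n.$$

Again some $j$ satisfies the claim. ∎

**Lemma C.2 (Matching moments).** *For integers $d\ge1$ and $c\ge2$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,cd^2\}$ with equal moments of orders $0,\dots,d$, such that*

$$\nu_0(0)\ge1-4/c,\qquad\nu_1(1)\ge1-4/c,\qquad\nu_1(0)=0.$$

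*Proof.* On the $d+2$ points $X=\{0,1\}\cup\{cj^2:j\in[d]\}$, define

$$\Delta(y)=\prod_{y'\in X\setminus\{y\}}(y-y')^{-1}.$$

For a polynomial $p$, the sum $\sum_y\Delta(y)p(y)$ is the coefficient of degree $d+1$ in its Lagrange interpolant on $X$. It therefore vanishes when $\deg p\le d$. Taking $p=1$ shows that the positive and negative parts of $\Delta$ have the same mass $\Sigma$.

The values $\Delta(0)$ and $\Delta(1)$ have opposite signs. Let $\nu_0$ be the normalized part containing $0$, and let $\nu_1$ be the other part. Their moments agree, and $\nu_1(0)=0$.

We have $|\Delta(1)|=\prod_i(ci^2-1)^{-1}\ge\prod_i(ci^2)^{-1}=|\Delta(0)|$. The identity

$$\prod_{i\in[d]\setminus\{j\}}|j^2-i^2|=\frac{(d-j)!\,(d+j)!}{2j^2}$$

gives

$$\frac{|\Delta(cj^2)|}{|\Delta(0)|}=\frac{2\,(d!)^2}{(cj^2-1)(d-j)!\,(d+j)!}\le\frac2{(c-1)j^2}.$$

Summing over the part containing $0$ yields $\Sigma\le|\Delta(0)|(1+4/(c-1))$. Hence $\nu_1(1)\ge\nu_0(0)\ge(c-1)/(c+3)\ge1-4/c$. ∎

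**Lemma C.3 (Indistinguishable tapes).** *Consider a pool of size $L\ge15scD$ with $sK$ answers. Let $Q_0$ and $Q_1$ be the laws of its tape when $K\sim\nu_0$ and $K\sim\nu_1$. Then*

$$T\cdot\mathrm{TV}(Q_0,Q_1)\le15scD/L.$$

*Consequently, switching up to $T$ independent tapes from $Q_1$ to $Q_0$ changes their joint law by at most $15scD/L$ in total variation.*

*Proof.* Expand a test $f:\{0,1\}^J\to[0,1]$ as $f(z)=\sum_{I\subseteq[J]}f_I\prod_{k\in I}z_k$. Möbius inversion gives $|f_I|\le2^{|I|}$.

Given $K$, a monomial of degree $i$ has mean

$$\frac{sK(sK-1)\cdots(sK-i+1)}{L(L-1)\cdots(L-i+1)}\in\big[0,(scd^2/L)^i\big].$$

This is a polynomial of degree $i$ in $K$, so the terms with $i\le d$ cancel between $Q_0$ and $Q_1$. If $d=J$, the two laws are equal.

Otherwise $d\ge\ln T$. Put $\xi=2e\,scD/L$, and note that $\xi\le2e/15<1/e$. Since $\binom Ji\le(eJ/d)^i$ for $i>d$,

$$|\mathbb E_{Q_0}f-\mathbb E_{Q_1}f|\le\sum_{i>d}\binom Ji\Big(\frac{2scd^2}L\Big)^i\le\sum_{i>d}\xi^i\le2\xi e^{-d}\le\frac{15scD}{LT}.$$

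The last claim follows from subadditivity of total variation over products. ∎

### C.2 Hardness with a total budget

We now allow any number of judgments on a single query.

**Theorem C.4.** *Let $B\le N\le n/2$, $\rho=B/N$, $1\le m\le n/2$ and $k\ge1$. There is a class of at most $N^k$ policies with the following property. For every learner that uses finitely many queries and at most $\Lambda$ judgments in total, some distribution with $|A|\le m$ has $\mathrm{OPT}\ge\rho$ and*

$$\widehat R\le\rho^2+\frac{\rho(1-\rho)}m+\frac{2B}n+\frac{4m\Lambda}{kn}.$$

*Proof.* Keep $U$, $W$ and $I_j$ as above. The input $x$ is uniform on $[k]$, and a policy chooses one interval for each input. Draw $j_1,\dots,j_k$ independently and uniformly from $\mathbb Z_N$.

A query has one uniform answer $v\in U$. If $v\notin I_{j_x}$, it also has a uniformly random $(m-1)$-subset of $W$ as answers. The policy $x\mapsto I_{j_x}$ has recall $\rho$.

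Call a positive judgment in $W$ a *discovery*, and let $F_x$ be the event that some query with input $x$ has one. Suppose a query has had no discovery and fewer than $|W|/2$ judgments. Its next judgment is a discovery with conditional probability at most $2(m-1)/|W|$. Moreover, at most $2\Lambda/|W|$ queries receive $|W|/2$ or more judgments. Thus

$$\sum_x\Pr(F_x)\le2m\Lambda/|W|\le4m\Lambda/n.$$

Fix $x$. Repeat the run with the same randomness, but delete the answers in $W$ from all queries with input $x$. The modified run is independent of $j_x$, and it agrees with the original run outside $F_x$.

Averaged over $j_x$, the true weight $w_v(x)$ is $(\rho+(1-\rho)/m)/N$ on $U$ and at most $2/n$ on $W$. The expected recall on input $x$ is therefore at most $\rho^2+\rho(1-\rho)/m+2B/n+\Pr(F_x)$. Average over $x$, and then fix indices $j_1,\dots,j_k$ for which recall is at most its mean. ∎

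Taking $m=\lceil1/\varepsilon\rceil$ and $n\ge8B/\varepsilon$, a guarantee of $\rho^2+\varepsilon$ requires $\Lambda=\Omega(\varepsilon^2kn)$. In comparison, exhaustively labeling $O(\varepsilon^{-2}\ln|\Pi|)$ queries attains $\mathrm{OPT}-\varepsilon$ with $O(\varepsilon^{-2}kn\ln N)$ judgments.

## D Learning from reweighted judgments

We use the standard guarantee for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For any gains $g_t(\pi)$ in an interval of length $G$, it produces distributions $p_t$ on $\Pi$, each depending only on earlier gains, such that for every $\pi$,

$$\frac1T\sum_{t=1}^T\Big(g_t(\pi)-\mathbb E_{\pi'\sim p_t}g_t(\pi')\Big)\le G\sqrt{\frac{\ln|\Pi|}{2T}}.\tag{1}$$

Our learners process one query per round and output the uniform mixture of $p_1,\dots,p_T$. Fix an optimal policy $\pi^\star$. For a uniformly random round $t$, write

$$a=|\pi^\star(x_t)\cap A_t|,\qquad\mu=\mathbb E_{\pi\sim p_t}|\pi(x_t)\cap A_t|,\qquad r^\star=\frac a{|A_t|},\qquad r=\frac\mu{|A_t|}.$$

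Each round's query is independent of its distribution $p_t$. Hence $\mathbb Er^\star=\mathrm{OPT}$ and $\mathbb Er=\widehat R$.

### D.1 Reaching both thresholds

**Theorem D.1.** *Let $q\ge2$ and $b\ge1$ be integers with $qb\le J$, and set*

$$\kappa=\frac{q^2-1}3,\qquad\eta=\frac{Nb\,6^q}B\sqrt{\frac{2\ln|\Pi|}T}.$$

*There are two $(J,T)$-learners which satisfy, respectively, on every distribution,*

$$\text{(a)}\ \ \widehat R\ge\mathrm{OPT}^2-\frac1\kappa-\frac B{\kappa b}-\eta,\qquad\text{(b)}\ \ \widehat R\ge\mathrm{OPT}-\frac1\kappa-\frac n{\kappa b}-\eta.$$

*Proof.* In round $t$, judge $(q-1)b$ independently sampled nodes.

- Learner (a) samples each node by drawing $\pi\sim p_t$ and then a uniform node of $\pi(x_t)$. Each is an answer with probability $\theta=\mu/B$.
- Learner (b) samples uniformly from $V$. Each node is an answer with probability $\theta=|A_t|/n$.

From these labels, compute the weight $Z$ of Lemma D.2. Then judge one independent uniform node $u\in C(x_t)$, and run exponential weights with

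$$g_t(\pi)=|C(x_t)|\;\mathbf 1[u\in\pi(x_t)\cap A_t]\;Z.$$

This uses at most $qb$ judgments, and $|g_t(\pi)|\le Nb6^q$. Given the past and the query, the gain has mean $|\pi(x_t)\cap A_t|\,\varphi(\theta)$. Taking expectations in (1) gives

$$\mathbb E[(a-\mu)\varphi(\theta)]\le B\eta.\tag{2}$$

(a) Since $\mu\varphi(\theta)/B=\theta\varphi(\theta)\le1$, inequality (2) gives $\mathbb E[a\varphi(\theta)/B]\le1+\eta$. Define

$$Y=\Big(1+\frac1\kappa\Big)r+\frac B{\kappa b}\,r^\star.$$

The integer $a$ is either zero or at least one. In both cases, with the convention $0/0=0$,

$$\frac{a\varphi(\theta)}B\ge\frac a{(1+1/\kappa)\mu+B/(\kappa b)}\ge\frac{r^\star}Y.$$

Lemma D.3 now yields $\mathrm{OPT}^2\le(1+\eta)\,\mathbb EY$. Therefore

$$\mathrm{OPT}^2-\eta\le\mathbb EY\le\widehat R+\frac1\kappa+\frac B{\kappa b}.$$

(b) Put $\psi=\theta\varphi(\theta)$. Since $\theta\ge1/n$, Lemma D.2 gives $1-1/\kappa-n/(\kappa b)\le\psi\le1$. Dividing (2) by $n$ gives $\mathbb E[(r^\star-r)\psi]\le\eta$. Thus $\widehat R\ge\mathbb E[r\psi]\ge\mathbb E[r^\star\psi]-\eta$, which proves the claim. ∎

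**Lemma D.2 (Estimating a reciprocal).** *From $(q-1)b$ independent Bernoulli$(\theta)$ bits, one can compute a number $Z$ with $|Z|\le b6^q$ whose mean $\varphi(\theta)$ satisfies, for all $\theta\in[0,1]$,*

$$\theta\varphi(\theta)\le1,\qquad\varphi(\theta)\ge\frac1{(1+1/\kappa)\theta+1/(\kappa b)}.$$

*Proof.* Let $\mathsf T_q$ be the Chebyshev polynomial of the first kind, and define

$$F(z)=\frac{1-\mathsf T_q(1-2z)}{2q^2z},\qquad\text{so that}\qquad F(\sin^2\alpha)=\frac{\sin^2(q\alpha)}{q^2\sin^2\alpha}.$$

This is a polynomial of degree $q-1$ with $F(0)=1$. We first show that

$$0\le F(z)\le\frac1{1+\kappa z}\qquad\text{for }z\in[0,1].\tag{3}$$

Write $z=\sin^2\alpha$ with $0<\alpha\le\pi/2$. Wherever $F(z)\ne0$, we have $1/F(z)=1+zH(\alpha)$, where the standard cosecant identity gives

$$H(\alpha)=q^2\csc^2(q\alpha)-\csc^2\alpha=\sum_{j=1}^{q-1}\csc^2\Big(\alpha+\frac{j\pi}q\Big).$$

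On $(-\pi/q,\pi/q)$ the sum is even and convex, so it is at least its value $(q^2-1)/3=\kappa$ at zero. For $\pi/q\le\alpha\le\pi/2$ we have $\sin\alpha\ge2/q$, so $H(\alpha)\ge3q^2/4\ge\kappa$. This proves (3).

Now let $P(z)=(1-F(z))/z=\sum_{j=0}^{q-2}P_jz^j$. All roots of $\mathsf T_q(1-2z)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $\mathsf T_q(3)\le6^q$. Hence $\sum_j|P_j|\le6^q$.

Divide the bits into $q-1$ blocks of size $b$. For $i\le q-2$, let $O_i$ indicate that block $i$ contains a one. Its mean is $z=1-(1-\theta)^b$. Let $\tau$ be the position of the first one in the last block, or $b$ if there is none. Then $\mathbb E\tau=\sum_{i=0}^{b-1}(1-\theta)^i$, so $\theta\,\mathbb E\tau=z$. Set

$$Z=\tau\sum_{j=0}^{q-2}P_j\,O_1\cdots O_j.$$

Then $|Z|\le b6^q$. By independence, $\theta\varphi(\theta)=zP(z)=1-F(z)\le1$.

For $\theta>0$, the bound $(1-\theta)^b\le1/(1+b\theta)$ gives $1/z\le1+1/(b\theta)$. Together with (3), this yields

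$$\frac1{\theta\varphi(\theta)}\le1+\frac1{\kappa z}\le1+\frac1\kappa+\frac1{\kappa b\theta}.$$

The case $\theta=0$ follows by continuity. ∎

**Lemma D.3.** *Let $0\le X\le1$ and $Y\ge0$ be random variables, with $Y>0$ whenever $X>0$. With $0/0=0$, we have $(\mathbb EX)^2\le\mathbb E[X/Y]\,\mathbb EY$.*

*Proof.* Apply Cauchy–Schwarz to $X=\sqrt{X/Y}\sqrt{XY}$, and use $XY\le Y$. ∎

For $q=2$ we have $P=1$ and $\varphi(\theta)\ge1/(\theta+1/b)$, so the error term $1/\kappa$ can be dropped. Taking $b=\lceil3B/\varepsilon\rceil$ then attains $\mathrm{OPT}^2-\varepsilon$ with $O(B/\varepsilon)$ judgments on each of $O(N^2\varepsilon^{-4}\ln|\Pi|)$ queries. Unlike the cost in Theorem C.4, this does not grow with $n$.

### D.2 Mean-normalized advantages

Fix $M\ge2$, a policy $\pi$, and a distribution $p$ on $\Pi$. On a random query, let $a_1$ be the number of answers found by $\pi$. Let $a_2,\dots,a_M$ be the numbers found by independent draws from $p$, and let $\bar a$ be the mean of all $M$ counts. Define

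$$\mathrm{Adv}(\pi,p)=\mathbb E\,\frac{a_1-\bar a}{\bar a},\qquad\text{with }0/0=0.$$

If $p$ is a softmax over $\Pi$, the expected REINFORCE update with these advantages changes the logit of $\pi$ in proportion to $p(\pi)\,\mathrm{Adv}(\pi,p)$.

**Theorem D.4.** *Let $\rho=\mathrm{OPT}$ and $\zeta\ge0$. If $\mathrm{Adv}(\pi^\star,p)\le\zeta$, then*

$$\mathrm{Rec}(p)\ge\rho^2-\frac{\rho(1-\rho)}{M-1}-2\zeta.$$

*A learner that observes only the answer counts of $M$ on-policy proposals per query attains this bound in expectation, with $\zeta=M\sqrt{2|\Pi|\ln|\Pi|/T}$.*

*Proof.* Define $a,\mu,r^\star,r$ as above, with $p$ in place of $p_t$. Put $Y=(r^\star+(M-1)r)/M$. The advantage of $\pi^\star$ is always at least $a/\bar a-1$. Jensen's inequality, conditional on the query, gives

$$1+\zeta\ge\mathbb E\,\frac{Ma}{a+a_2+\dots+a_M}\ge\mathbb E\,\frac{Ma}{a+(M-1)\mu}=\mathbb E\,\frac{r^\star}Y.$$

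By Lemma D.3,

$$\rho^2-\zeta\le\mathbb EY=\frac{\rho+(M-1)\mathrm{Rec}(p)}M.$$

Rearranging, and using $M/(M-1)\le2$, proves the first claim.

For the second, run the bandit algorithm Exp3 over $\Pi$. Use its action as the first proposal, and draw the other $M-1$ independently from its current distribution $p_t$. Give it the advantage of the first proposal as its gain. This gain lies in $[-1,M-1]$ and has mean zero by symmetry.

The query and the other proposals determine the gains of all actions. Given the past, they are independent of Exp3's action. For gains in an interval of length one, Exp3 has expected regret at most $\sqrt{2T|\Pi|\ln|\Pi|}$ against each fixed action (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). Hence $\mathbb E\,\mathrm{Adv}(\pi^\star,p_t)\le\zeta$ for a uniform round $t$. The first argument now applies with $p_t$ included in the expectations. ∎

This proof uses only that raw scores lie between zero and a positive, query-dependent normalizer. It therefore also applies to nDCG when the ideal DCG is unknown.

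## E Feedback confined to a candidate graph

In this appendix, a learner sees $A\cap C(x)$ on each of $T$ queries, and no other labels.

**Theorem E.1.** *Fix $\rho\in(0,1)$ and put $\zeta=\sqrt{\ln|\Pi|/(2T)}$.*

*(a) For each $\delta\in[0,1-\rho]$, some learner has*

$$\widehat R\ge\frac{\rho^2}{\rho+\delta}-\zeta\qquad\text{whenever }\mathrm{OPT}\ge\rho\text{ and }\mathbb E\,\frac{|A\setminus C(x)|}{|A|}\le\delta.$$

*(b) For each integer $m\ge1$, some learner has*

$$\widehat R\ge\rho^2+\frac{\rho(1-\rho)}m-\zeta\qquad\text{whenever }\mathrm{OPT}\ge\rho\text{ and }|A|\le m.$$

*Conversely, suppose $B(\rho+\delta)/\rho$ is an integer in (a), or $B/\rho$ is an integer in (b). For all large $n$, there are a candidate set and a class on which no learner, for any $T$, can guarantee more than the leading expression plus $2B/n$.*

*Proof.* Let $k=|A_t\cap C(x_t)|$, and define

$$\omega=k/|A_t|,\qquad y=\mu/k,\qquad y^\star=a/k,$$

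with $0/0=0$. These lie in $[0,1]$, and $r=\omega y$ and $r^\star=\omega y^\star$. The learner can compute $y$.

For a function $f:[0,1]\to[0,1]$, run exponential weights with gains $f(y)\,|\pi(x_t)\cap A_t|/k$. By (1),

$$\mathbb E[(y^\star-y)f(y)]\le\zeta.\tag{4}$$

In both parts we take $f(0)=1$.

(a) Set $\lambda=\rho/(\rho+\delta)$ and $f(y)=\min\{1,\lambda^2/y\}$. We claim that

$$\omega\big((2\lambda-\lambda^2)y^\star-y\big)-\lambda^2(1-\omega)\le(y^\star-y)f(y).$$

Both sides are affine in each of $\omega$ and $y^\star$, so it suffices to check their endpoints.

- For $\omega=0$, use $yf(y)\le\lambda^2$.
- For $\omega=1$ and $y^\star=0$, use $f(y)\le1$.
- For $\omega=y^\star=1$, the claim reduces to $2\lambda-\lambda^2\le1$ if $f(y)=1$, and to $2\lambda\le y+\lambda^2/y$ otherwise.

Taking expectations and using (4) gives

$$\widehat R\ge(2\lambda-\lambda^2)\rho-\lambda^2\delta-\zeta=\frac{\rho^2}{\rho+\delta}-\zeta.$$

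(b) Set $\gamma=1/m$, $\beta=(1-\gamma)\rho^2$, $\alpha=\gamma+2(1-\gamma)\rho$ and $f(y)=\min\{1,\gamma+\beta/y\}$. We claim that

$$\omega(\alpha y^\star-y)-\beta\le(y^\star-y)f(y).$$

This is immediate if $k=0$. Otherwise $\omega\ge\gamma$, and we check the endpoints of $y^\star$.

For $y^\star=0$, use $yf(y)\le\gamma y+\beta$. For $y^\star=1$, the right side is nonnegative, so we may assume $y<\alpha$. The worst case is then $\omega=1$. If $f(y)=1$, the claim is $\alpha-\beta\le1$, which holds because $2\rho-\rho^2\le1$. Otherwise, the right side minus the left side equals $(1-\gamma)(y-\rho)^2/y\ge0$.

Taking expectations gives $\widehat R\ge\alpha\rho-\beta-\zeta$, which is the stated bound.

For the converse to (b), use the proof of Theorem C.4 with candidate set $U$. No discovery can occur, so its last error term vanishes.

For the converse to (a), let $N_0=B(\rho+\delta)/\rho$. The candidates are two disjoint sets $U=\mathbb Z_{N_0}$ and $U'$, with $|U'|=\lceil N_0/\rho\rceil$. Let $W$ contain the remaining nodes, and take $n$ large enough that $|W|\ge n/2$. The policies are the cyclic intervals $I_j\subseteq U$ of length $B$.

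Under $\mathcal P_j$, with probability $1-\rho-\delta$, the only answer is a uniform node of $U'$. Otherwise draw $v$ uniformly from $U$, and set $A=\{v\}$ if $v\in I_j$ and $A=\{v\}\cup W$ if not. Then $\mathrm{Rec}(I_j)=\rho$, and the average missing fraction is at most $\delta$.

The law of the observed labels does not depend on $j$. Averaged over $j$, every node has weight at most $\rho/N_0+2/n$. Hence some $j$ has

$$\widehat R\le\frac{B\rho}{N_0}+\frac{2B}n=\frac{\rho^2}{\rho+\delta}+\frac{2B}n.\qquad∎$$
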